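# Analysis of the Storage Needed to Deflate a Few Small Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trade-off between stored bits and matrix-vector products is determined asymptotically for symmetric positive definite systems with a fixed number $p$ of very small eigenvalues. These eigenvalues are bounded below by $\eta$, and the others lie in $[\tau,1]$ with a limiting distribution $\sigma$. The relative residual tolerance is fixed, arithmetic is exact, and the order $n$ tends to infinity before $\eta$ tends to zero. With $\theta\log(\tau/\eta)$ products per system, the optimal storage is $R_\sigma(\theta)\,np\log_2(\tau/\eta)$ bits to leading order, where $R_\sigma$ is the value of a convex problem of potential theory. The lower bound covers arbitrary stored data and adaptive randomized solvers. It is attained by an augmented Krylov method whose vectors have a precision that varies from entry to entry. Closed forms are found for the worst $\sigma$ and for the arcsine distribution.

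## 1 Introduction

Approximate eigenvectors are often added to a Krylov subspace when a few eigenvalues near zero slow down the solution of

$$Ax=b; \tag{1}$$

see, e.g., [13]. Saad [17] analyzed projection onto $K_m+\mathcal W$, with $K_m$ the usual Krylov subspace, for two kinds of $\mathcal W$. If $A\mathcal W$ is close to the invariant subspace of the $p$ smallest eigenvalues, his Corollary 3.4 gives a residual bound in which these eigenvalues do not appear. If $\mathcal W$ is a sum of Krylov subspaces with random starting vectors, nothing has to be known in advance, but his experiment shows a long initial delay.

The first alternative also has a price, because its hypothesis concerns $A\mathcal W$ rather than $\mathcal W$. An error in a stored eigenvector can be magnified by $\lambda_n/\lambda_1$, so ordinary rounding uses about $\log_2(\lambda_n/\lambda_1)$ bits for each entry. One alternative thus pays in digits and the other in products. In this paper we ask what lies in between: *given the number of products allowed for each system, how many digits of $\mathcal W$ must be kept, and could some other kind of stored data do better?*

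We first fix the setting. Let $p\ge1$, $0<\tau<1$ and $0<\varepsilon\le 1/2$, and let $\sigma$ be a probability measure on $[\tau,1]$. For each $n$, prescribe numbers $\lambda_{p+1},\dots,\lambda_n\in[\tau,1]$ whose empirical distribution tends weakly to $\sigma$. For $0<\eta<\tau$, let $\mathcal A_n$ be the set of all real symmetric matrices with these eigenvalues and $p$ further eigenvalues in $[\eta,\tau]$. Put

$$\ell=\log\frac\tau\eta,\qquad g=\log\frac{1+\sqrt\tau}{1-\sqrt\tau}.$$

Logarithms are natural unless a base is shown. Note that $e^{-g}$ is the Chebyshev convergence factor of $[\tau,1]$.

A *method with $B$ bits and $N$ products* has two parts. The setup assigns a string of $B$ bits to each $A\in\mathcal A_n$, in any way whatever. The solver receives this string and $b$, asks adaptively for at most $N$ products $Av$, and returns $x$. It may be any measurable randomized rule in exact arithmetic, and it may depend on $n$, $\eta$ and the prescribed eigenvalues. We require that, for every $A\in\mathcal A_n$ and every $b$,

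$$\|b-Ax\|_2\le\varepsilon\|b\|_2\quad\text{with probability at least }1/2 .$$

Only bits and products are counted. If $B$ is the least possible number of bits, then

$$\beta_n(N)=\frac{B\log 2}{np}$$

is the storage, in natural units, per entry of an $n\times p$ array.

For a positive measure $\nu$ on $[\tau,1]$, of mass $|\nu|$, define $V_\nu(t)=\int\log|1-t/z|\,d\nu(z)$. With $a_+=\max(a,0)$, let

$$R_\sigma(\theta)=\inf_{|\nu|=\theta}\ \int\bigl(1+V_\nu(t)\bigr)_+\,d\sigma(t). \tag{2}$$

The integral is convex in $\nu$, and $\nu=\theta\delta_1$ shows that $R_\sigma\le1$. Hence $R_\sigma$ is convex, and continuous for $\theta>0$.

Our main result, Theorem 3.2, is that $\beta_n(\lceil\theta\ell\rceil)/\ell$ tends to $R_\sigma(\theta)$ when $n\to\infty$ and then $\eta\to0$. For the worst $\sigma$ the limit is $(1-\theta g)_+$, so each product replaces $g/\log 2$ bits in every entry of all $p$ vectors. For other spectra a product can be worth much more. For the arcsine distribution the first products are worth at least two bits each, however small $\tau$ is.

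The closest earlier work that we know is practical. Clark, Jung and Lehner [7] compress eigenvectors for lattice QCD, store them in mixed precision, and smooth some of them by a few iterations. Neuenhofen [14] and Balabanov et al. [1] trade stored vectors for products, and Kahl and Rittich [10] study the accuracy needed in a deflation subspace. Lower bounds for general solvers are proved in [4, 5, 9], but these solvers have no stored information about $A$. We know of no published result that determines the optimal trade-off for deflation vectors.

Several ideas are borrowed. The rounding procedure is of Beck–Fiala type [2], and the allocation of bits is that of transform coding [8]. Removing a stored string by a union bound is a standard device, see [18]. Lemma 3.1 refines the block Krylov reduction of [6], using the stepwise sampling of an orthogonal matrix found in [12].

## 2 Augmenting with Vectors of Variable Precision

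If a stored vector $y\approx u$ is later multiplied by a polynomial in $A$, its errors matter little in directions where the polynomial is small. The following procedure steers the rounding errors into such directions. Its inputs are a unit vector $u$, a number $0<\delta\le1$, and subspaces $S_0,\dots,S_K$ with $S_K=\{0\}$.

**ALGORITHM 2.1** *Rounding with protected subspaces*

1. Set $y:=u$ and declare all entries free.
2. For $k=0,1,\dots,K$ Do:
3. &emsp;Set $h_k:=\delta2^{-k}/\sqrt n$. Enclose each free entry $y_i$ in an interval $[jh_k,(j+1)h_k]$, with $j$ an integer.
4. &emsp;Consider the polytope of all $y'$ such that $y'-y\perp S_k$, the free entries of $y'$ lie in their intervals, and the other entries equal those of $y$. Replace $y$ by a vertex of this polytope.
5. &emsp;Freeze each free entry that is at an end of its interval.
6. EndDo

**Lemma 2.1** *The result is $y=u+d_0+\dots+d_K$, where $d_k\perp S_k$ and $\|d_k\|_2\le\delta2^{-k}$. It can be stored in*

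$$\sum_k\dim S_k+Cn\log\frac{K+2}{\delta}$$

*bits, where $C$ is an absolute constant.*

**Proof.** The polytope contains the current $y$, and step $k$ changes each entry by at most $h_k$. This gives the first statement, and also $\|y\|_2\le3$.

The polytope is a box cut by $\dim S_k$ linear equations. At a vertex, at most $\dim S_k$ free entries are therefore interior to their intervals. In particular all entries are frozen at the end. If entry $i$ is frozen at step $k_i$, then

$$\sum_i k_i=\sum_k\#\{i:k_i>k\}\le\sum_k\dim S_k .$$

Store $k_i$, the sign of $y_i$, and the $k_i$ lowest bits of the integer $|y_i|/h_{k_i}$. The remaining bits form an integer not exceeding $\sqrt n|y_i|/\delta$, which has a self-delimiting code of length at most $2\log_2(1+\sqrt n|y_i|/\delta)+1$. By concavity these lengths add up to at most $2n\log_2(1+3/\delta)+n$. ∎

**Proposition 2.1** *Let $A$ be symmetric, $Au=\lambda u$ and $\|u\|_2=1$. Let $f$ be a real polynomial with $f(\lambda)=1$, and let $0<\delta\le1$. There is a vector $y$ with*

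$$\|y-u\|_2\le2\delta,\qquad\|f(A)y-u\|_2\le\delta,$$

*which can be stored in*

$$\sum_{i=1}^n\bigl(\log_2|f(\lambda_i)|\bigr)_+ +C'n\log\frac{2+\log\|f(A)\|_2}{\delta}$$

*bits, where $C'$ is an absolute constant.*

**Proof.** Take $K=2\lceil\log_2\|f(A)\|_2\rceil+6$. Let $S_k$ be spanned by the eigenvectors with $|f(\lambda_i)|>2^k/(K+1)$. Since $2^K/(K+1)\ge2^{K/2}$, we have $S_K=\{0\}$.

In Lemma 2.1, the condition $d_k\perp S_k$ gives $\|f(A)d_k\|_2\le\delta/(K+1)$. As $f(A)u=u$, both estimates follow by summation. Finally, eigenvector $i$ belongs to at most $1+\log_2(K+1)+(\log_2|f(\lambda_i)|)_+$ of the subspaces. ∎

**Theorem 2.1** *For every $\theta>0$,*

$$\limsup_{\eta\to0}\ \limsup_{n\to\infty}\ \frac{\beta_n(\lceil\theta\ell\rceil)}{\ell}\le R_\sigma(\theta),$$

*and this is achieved by deterministic methods.*

**Proof.** Let $N=\lceil\theta\ell\rceil$, with $\ell$ large. Implied constants may depend on $p,\tau,\varepsilon,\theta$.

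Let $q_m$ be the Chebyshev residual polynomial of the interval $[\tau/\ell,1]$, of degree $m=\lceil\frac12\sqrt{\ell/\tau}\,\log(4/\varepsilon)\rceil$. Then $|q_m|\le\varepsilon/2$ on this interval, and $|q_m|\le1$ on $[0,1]$.

Fix a measure $\nu$ of mass $\theta$. Since $m=o(\ell)$, we can choose $N-m$ points $z_j\in[\tau,1]$ so that $\nu_\ell=\ell^{-1}\sum_j\delta_{z_j}$ tends weakly to $\nu$. Put

$$\phi(t)=\prod_j(1-t/z_j).$$

*The setup.* Let $U$ have as columns orthonormal eigenvectors $u_j$ for the eigenvalues $\lambda_j<\tau/\ell$. There are at most $p$ of them. Apply Proposition 2.1 to each, with

$$f_j(t)=\frac{t\phi(t)}{\lambda_j\phi(\lambda_j)},\qquad\delta=\frac{\varepsilon}{20\sqrt p},$$

and store the resulting vectors as the columns of $Y$. Also store a diagonal matrix $D$ whose entries approximate $1/(\lambda_j\phi(\lambda_j))$ with relative error at most $\delta$. Estimating column by column gives

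$$\|Y-U\|_2\le0.1\,\varepsilon,\qquad\|A\phi(A)YD-U\|_2\le0.15\,\varepsilon. \tag{3}$$

*The solver.* Compute $x_0=\phi(A)YDY^Tb$, and perform $m$ Chebyshev steps starting from $x_0$. This takes $N$ products. By (3), $\|Ax_0-UU^Tb\|_2\le\varepsilon\|b\|_2/2$. The final residual therefore satisfies

$$\|q_m(A)(b-Ax_0)\|_2\le\|q_m(A)(I-UU^T)b\|_2+\tfrac\varepsilon2\|b\|_2\le\varepsilon\|b\|_2 .$$

*The storage.* We have $\phi(\lambda_j)\ge(1-1/\ell)^N$, which stays bounded away from zero. Hence $|f_j(t)|=O(e^\ell|\phi(t)|)$ on $[0,1]$. Also $|\phi|\le\tau^{-N}$ there, so $\log\|f_j(A)\|_2=O(\ell)$. The number of bits in $D$ does not depend on $n$. Since $(\ell+\log|\phi|)_+$ is continuous, Proposition 2.1 yields

$$\limsup_{n\to\infty}\beta_n(N)\le\ell\int(1+V_{\nu_\ell})_+\,d\sigma+O(\log\ell).$$

The kernel $\log|1-t/z|$ is upper semicontinuous and bounded above. So $\limsup_\ell V_{\nu_\ell}\le V_\nu$ pointwise, and Fatou's lemma bounds the upper limit of the integral by $\int(1+V_\nu)_+\,d\sigma$. Now take the infimum over $\nu$. ∎

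This is an augmented Krylov method with $\mathcal W=\operatorname{range}(\phi(A)Y)$. By (3), $A\mathcal W$ is close to an invariant subspace, as required in [17]. Only one vector of $\mathcal W$ is ever formed, so the cost of $\phi$ is paid once and not $p$ times.

## 3 Lower Bounds for Arbitrary Methods

We now show that no other stored data do better. The plan is to guess the stored string, to solve $p$ systems with it, and to show that success is exponentially unlikely when the eigenvectors are random.

### 3.1 Basic results

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Given an $n\times r$ matrix $G$ and an $r\times p$ polynomial matrix $F(z)=\sum_kF_kz^k$, write

$$X(G,F)=\sum_k\Lambda^kGF_k .$$

Row $i$ of this matrix is row $i$ of $G$ multiplied by $F(\lambda_i)$.

Call $F$ *$T$-admissible* if its entries have degree at most $T$, and if $\det(ZF(z))$ has degree at most $T$ for every constant $p\times r$ matrix $Z$. The second condition is what gives the correct dependence on $p$. The first alone would allow the determinant to have degree $pT$.

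**Lemma 3.1** *Let $A=Q\Lambda Q^T$, where $Q$ is a uniformly distributed orthogonal matrix. Suppose that an adaptive randomized algorithm asks for $T$ products and returns an $n\times p$ matrix $X$. Let $r=T+p$ and $n>2r$. Then the run can be coupled with an $n\times r$ matrix $G$ of independent $N(0,1/n)$ entries, in such a way that $Q^TX=X(G,F)$ for some random $T$-admissible $F$.*

**Proof.** Let $v_1,\dots,v_T$ be the queries, and let $v_{T+1},\dots,v_r$ be the columns of $X$. We generate $Q$ as the run proceeds.

Before step $t$, the map $Q^T$ has been determined on the span $M$ of the earlier vectors $v_i$ and the earlier answers $Av_i$. Conditionally on this and on the random choices of the algorithm, it is a uniformly distributed isometry from $M^\perp$ onto $(Q^TM)^\perp$.

The image of the component of $v_t$ in $M^\perp$ thus has a uniformly distributed direction in $(Q^TM)^\perp$. We generate it as a multiple of the projection onto that subspace of a new Gaussian vector, which becomes column $t$ of $G$. If $t\le T$, we then generate $Av_t=Q(\Lambda Q^Tv_t)$ from its conditional distribution, using separate random numbers. Both operations leave the undetermined part of $Q$ uniformly distributed.

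By induction, $Q^Tv_t$ is a combination of the columns of $G$ and of the vectors $\Lambda Q^Tv_i$ with $i<t$ and $i\le T$. With $P=Q^T[v_1,\dots,v_T]$, this reads

$$P=GC+\Lambda PH,\qquad Q^TX=GC'+\Lambda PH',$$

where $H$ is $T\times T$ and strictly upper triangular. Solving row by row gives $Q^TX=X(G,F)$ with

$$F(z)=C'+zC(I-zH)^{-1}H' .$$

The entries of $F$ have degree at most $T$. Since $\det(I-zH)=1$, we also have

$$\det(ZF(z))=\det\begin{pmatrix}I-zH&-zH'\\ ZC&ZC'\end{pmatrix},$$

and $z$ occurs in only $T$ rows. ∎

**Lemma 3.2** *Let $\Delta$ be a polynomial of degree at most $T$ with $\Delta(\eta)\ne0$. There are points $z_1,\dots,z_T\in[\tau,1]$ such that*

$$|\Delta(t)|\ge|\Delta(\eta)|\prod_{j=1}^T|1-t/z_j|\qquad\text{for all }t\in[\tau,1].$$

**Proof.** Write $\Delta(t)/\Delta(\eta)=\prod_{j=1}^T(1-(t-\eta)\zeta_j)$, where the $\zeta_j$ are complex and may be zero. Factor $j$ has modulus $(t-\eta)\,|1/(t-\eta)-\zeta_j|$. This does not increase when $\zeta_j$ is replaced by the nearest point $1/(z_j-\eta)$ of the interval $[1/(1-\eta),1/(\tau-\eta)]$. It then becomes $|z_j-t|/(z_j-\eta)$, which is at least $|1-t/z_j|$. ∎

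### 3.2 The optimal trade-off

The next bound does not require $\eta$ to be small.

**Theorem 3.1** *For every $0<\eta<\tau$ and every $N\ge1$,*

$$\liminf_{n\to\infty}\beta_n(N)\ge\ell\,R_\sigma(N/\ell)-5 .$$

**Proof.** Put $T=pN$ and

$$s=p\bigl(\ell R_\sigma(N/\ell)-\log8\bigr).$$

We may assume that $s>0$. Then $\sigma$ has infinite support, since otherwise a measure $\nu$ with an atom at each support point would give $R_\sigma(N/\ell)=0$.

Take $\lambda_1=\dots=\lambda_p=\eta$ and $A=Q\Lambda Q^T$. Let $U$ consist of the first $p$ columns of $Q$. Consider a method with $B$ bits and $N$ products, and let $n$ be large.

*Step 1: an experiment.* Given a string, draw independent uniformly distributed unit vectors $b_1,\dots,b_p$. Run the solver on each of them with this string, and collect the outputs in $X=[x_1,\dots,x_p]$. Call the experiment successful if

$$\|AX\|_F\le\tfrac32\sqrt p,\qquad|\det(U^TAX)|\ge4^{-p}. \tag{4}$$

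Suppose that the string is the one assigned to $A$. After $j-1$ runs, choose a unit vector $w_j\in\operatorname{range}(U)$ orthogonal to $Ax_1,\dots,Ax_{j-1}$. The density of $w_j^Tb_j$ at $y$ is proportional to $(1-y^2)^{(n-3)/2}$, so $w_j^Tb_j\ge3/4$ with probability at least $e^{-n/2}$. Given $b_j$, the solver meets its tolerance with probability at least $1/2$.

When both events occur, $\|Ax_j\|_2\le3/2$ and $w_j^TAx_j\ge1/4$. The vector $U^TAx_j$ is then at distance at least $1/4$ from the span of its predecessors. Hence (4) holds with probability at least $2^{-p}e^{-np/2}$.

For each $Q$, the success probabilities of the $2^B$ strings thus add up to at least this amount. Averaging over a uniformly distributed $Q$, we find a *fixed* string for which

$$\Pr(\text{success})\ge2^{-B-p}e^{-np/2}. \tag{5}$$

*Step 2: reduction to a Gaussian matrix.* With this string the experiment is an algorithm to which Lemma 3.1 applies. Let $G_0$ denote the first $p$ rows of $G$. Success implies the event $\mathcal E$ that some $T$-admissible $F$ satisfies

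$$\|\Lambda X(G,F)\|_F\le\tfrac32\sqrt p,\qquad|\det(G_0F(\eta))|\ge(4\eta)^{-p}. \tag{6}$$

Admissibility is preserved when $F$ is multiplied on the left by a constant square matrix. So $\mathcal E$ depends only on the range of $G$, which is independent of $G^TG$. Since $G^TG\to I$ in probability,

$$\Pr(\mathcal E)\le2\Pr(\mathcal E\text{ and }\|G\|_2\le2). \tag{7}$$

*Step 3: the polynomial matrix is large on the spectrum.* Define

$$J(F)=\frac12\int\log\det\bigl(I+t^2F(t)^TF(t)\bigr)\,d\sigma(t).$$

Assume that (6) holds and that $\|G\|_2\le2$. Apply Lemma 3.2 to $\Delta(z)=\det(G_0F(z))$. The measure $\nu=(p\ell)^{-1}\sum_j\delta_{z_j}$ has mass $N/\ell$, and for $t\in[\tau,1]$,

$$\det\bigl(t^2F(t)^TF(t)\bigr)^{1/2}\ge(\tau/2)^p|\Delta(t)|\ge8^{-p}\exp\bigl(p\ell(1+V_\nu(t))\bigr).$$

Now $\det(I+S)\ge\max(1,\det S)$ for positive semidefinite $S$. It follows from (2) that $J(F)\ge s$.

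*Step 4: this is unlikely.* Let $\mathcal K$ be the set of $r\times p$ polynomial matrices of degree at most $T$ with $J=s$. It is closed, and we claim that it is bounded. Along an unbounded sequence, a subsequence of the normalized matrices would converge to a nonzero polynomial matrix. This limit vanishes at only finitely many points, and $\sigma$ has infinite support, so $J$ would tend to infinity by Fatou's lemma.

Thus $\mathcal K$ has a finite subset $\mathcal N$, independent of $n$, which approximates each of its elements to within $\sqrt p/4$ in the norm $\sum_k\|F_k\|_F$.

Multiplying the $F$ of Step 3 by a suitable factor in $(0,1]$ puts it in $\mathcal K$ and preserves the first inequality of (6). Since $\|\Lambda\|_2\le1$ and $\|G\|_2\le2$, some $F'\in\mathcal N$ then satisfies $\|\Lambda X(G,F')\|_F\le2\sqrt p$. The rows of $G$ are independent, so for a fixed $F'\in\mathcal N$,

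$$\begin{aligned}
\Pr\bigl(\|\Lambda X(G,F')\|_F^2\le4p\bigr)
&\le e^{2np}\,\mathbb E\exp\bigl(-\tfrac n2\|\Lambda X(G,F')\|_F^2\bigr)\\
&=e^{2np}\prod_{i=1}^n\det\bigl(I+\lambda_i^2F'(\lambda_i)^TF'(\lambda_i)\bigr)^{-1/2}\\
&=\exp\bigl(2np-ns+o(n)\bigr).
\end{aligned}$$

Summing over $\mathcal N$ and using (5) and (7), we obtain $B\log2\ge ns-\frac52np-o(n)$. The result follows because $\log8+\frac52<5$. ∎

Combining Theorems 2.1 and 3.1 with the continuity of $R_\sigma$ gives the main result.

**Theorem 3.2** *Fix $p$, $\tau$, $\varepsilon$ and $\sigma$ as in Section 1. For every $\theta>0$,*

$$\lim_{\eta\to0}\ \liminf_{n\to\infty}\frac{\beta_n(\lceil\theta\ell\rceil)}{\ell}
=\lim_{\eta\to0}\ \limsup_{n\to\infty}\frac{\beta_n(\lceil\theta\ell\rceil)}{\ell}
=R_\sigma(\theta).$$

The limit does not depend on $p$. To leading order, nothing is gained by encoding the $p$ eigenvectors jointly, or by storing a preconditioner of any other form.

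## 4 The Optimal Polynomials

### 4.1 General results

We use standard facts from potential theory [16]. A compact set $E\subset[\tau,1]$ of positive capacity has an equilibrium measure $\mu_E$ and a Green function

$$g_E(t)=\int\log|t-z|\,d\mu_E(z)-\log\operatorname{cap}E .$$

This function is nonnegative, positive at $0$, and zero on $E$ outside a polar set. Clearly,

$$V_{\mu_E}(t)=g_E(t)-g_E(0). \tag{8}$$

For a measure $\rho$ on $[\tau,1]$, define $W_\rho(z)=\int\log|1-t/z|\,d\rho(t)$. By Fubini's theorem, $\int V_\nu\,d\rho=\int W_\rho\,d\nu$.

**Lemma 4.1** *Assume that $\sigma$ has a continuous logarithmic potential. Let $0\le\rho\le\sigma$, and let $E\subset[\tau,1]$ be a compact set of positive capacity that contains the support of $\sigma-\rho$. Suppose that $W_\rho$ attains its minimum over $[\tau,1]$ at every point of $E$. Then, for $\theta=1/g_E(0)$, the measure $\theta\mu_E$ is optimal in (2), and*

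$$R_\sigma(\theta)=\theta\int g_E\,d\sigma. \tag{29}$$

**Proof.** Let $w$ be the minimum of $W_\rho$. Every $\nu$ of mass $\theta$ satisfies

$$\int(1+V_\nu)_+\,d\sigma\ge\int(1+V_\nu)\,d\rho\ge|\rho|+\theta w .$$

For $\nu=\theta\mu_E$ the second inequality is an equality. By (8), $1+V_\nu=\theta g_E$ for this measure. This function is nonnegative, and it vanishes $(\sigma-\rho)$-almost everywhere because $\sigma$ gives no mass to polar sets. The first inequality is therefore an equality too. ∎

Suitable sets $E$ are supplied by the following theorem of Rakhmanov [15]; see also [11]. Let $\tilde\sigma$ be a probability measure with compact real support and continuous potential, and let $0<\alpha<1$. Among the measures $0\le\tilde\rho\le\tilde\sigma$ of mass $\alpha$, exactly one minimizes the logarithmic energy. For this measure, $\int\log|s-\zeta|\,d\tilde\rho(s)$ attains its minimum over $\zeta$ at every point of the support of $\tilde\sigma-\tilde\rho$.

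**Theorem 4.1** *Assume that $\sigma$ has a continuous logarithmic potential, and let $\tilde\sigma$ be its image under $t\mapsto1/t$. For $0<\alpha<1$, let $\tilde\rho$ be the energy minimizer of mass $\alpha$, and put*

$$E=\{t:\ 1/t\in\operatorname{supp}(\tilde\sigma-\tilde\rho)\}.$$

*Then the conclusions of Lemma 4.1 hold for $E$.*

**Proof.** Let $\rho$ be the image of $\tilde\rho$ under inversion. The identity

$$\log|1-t/z|=\log|1/t-1/z|+\log t \tag{9}$$

shows that $\tilde\sigma$ has a continuous potential, and that $W_\rho$ is minimal on $E$. The set $E$ has positive capacity because it carries the nonzero measure $\sigma-\rho$, whose energy is finite. ∎

At these values of $\theta$, an optimal $\phi$ has its zeros distributed like those of the Chebyshev polynomials of a *part* $E$ of the spectrum. The stored digits are spent on the remaining part. The same energy problem describes the convergence of Ritz values [3, 11]. In that language, $E$ is the part of the spectrum that $\alpha n$ Lanczos steps applied to $A^{-1}$ have not yet resolved.

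### 4.2 The worst distribution

For an interval $E=[a,1]$ we have

$$d\mu_E=\frac{dt}{\pi\sqrt{(t-a)(1-t)}},\qquad\operatorname{cap}E=\frac{1-a}4,\qquad g_E(0)=\log\frac{1+\sqrt a}{1-\sqrt a}.$$

Let $d\omega_E=(\sqrt a/t)\,d\mu_E$. This is the image under inversion of the equilibrium measure of $[1,1/a]$. If $\tilde g$ denotes the Green function of that interval, then (9) shows that $W_{\omega_E}(z)-\tilde g(1/z)$ is constant. Integrating against $\mu_E$ and using (8) identifies the constant:

$$W_{\omega_E}(z)=\tilde g(1/z)-g_E(0). \tag{10}$$

**Corollary 4.1** *Every $\sigma$ satisfies $R_\sigma(\theta)\le(1-\theta g)_+$, with equality for $\sigma=\omega_{[\tau,1]}$. For this distribution, and for all $0<\eta<\tau$ and $N\ge1$,*

$$\liminf_{n\to\infty}\beta_n(N)\ge\log(\tau/\eta)-Ng-5 .$$

**Proof.** By (8), the measure $\nu=\theta\mu_{[\tau,1]}$ has $V_\nu=-\theta g$ on $[\tau,1]$. This gives the inequality. For $\sigma=\omega_{[\tau,1]}$, (10) shows that $\int V_\nu\,d\sigma=-\theta g$ for every $\nu$ of mass $\theta$, which gives equality. The last statement is Theorem 3.1. ∎

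In particular, a method whose number of products is independent of the small eigenvalues, as in Corollary 3.4 of [17], must in the worst case store essentially all $np\log_2(\tau/\eta)$ bits.

## 5 An Example

Let $\sigma=\mu_{[\tau,1]}$ be the arcsine distribution, which is the limiting eigenvalue distribution of a shifted and scaled one-dimensional discrete Laplacian.

**Proposition 5.1** *For this distribution, $R_\sigma(\theta)=0$ when $\theta\ge1/g$, and*

$$R_\sigma(\theta)=2\theta\log\frac{\cosh(1/(2\theta))}{\cosh(g/2)}\qquad\text{for }0<\theta\le1/g .$$

*In the latter range an optimal measure is $\theta\mu_{[a,1]}$, with $a=\tanh^2(1/(2\theta))$.*

**Proof.** The first statement follows from Corollary 4.1. For the second, put $E=[a,1]$. Then $\tau\le a<1$ and $g_E(0)=1/\theta$. Define

$$\rho=\sigma-\mu_E+\sqrt a\,\omega_E .$$

On $E$ we have $d(\sigma-\rho)=(1-a/t)\,d\mu_E$. Since $\sqrt{(t-a)(t-\tau)}\le t$ there, it follows that $0\le\rho\le\sigma$.

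The logarithmic potential of $\sigma$ is constant on $[\tau,1]$. Together with (10), this gives

$$W_\rho(z)=\text{constant}-g_E(z)+\sqrt a\,\tilde g(1/z),\qquad \tau\le z\le1 .$$

The right-hand side is constant on $E$. For $z<a$ its derivative is

$$\frac{1-a/z}{\sqrt{(a-z)(1-z)}}<0 .$$

So Lemma 4.1 applies. Using the constancy of the potential of $\sigma$ once more,

$$\int g_E\,d\sigma=\log\frac{1-\tau}{4}-\log\frac{1-a}{4}.$$

It remains to substitute $1-\tau=\cosh^{-2}(g/2)$ and $1-a=\cosh^{-2}(1/(2\theta))$. ∎

As $\theta\to0$ we find

$$R_\sigma(\theta)=1-\theta\log\frac4{1-\tau}+o(\theta).$$

The first products thus save $\log_2(4/(1-\tau))>2$ bits per entry each. In the worst case a product saves only $g/\log2$ bits, which is about $2.9\sqrt\tau$ for small $\tau$.

The table evaluates the two formulas for $\tau=0.01$. The first column is the number of products, as a fraction of $\ell/g$. The next two give the fraction of the digits that must be kept.

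| $\theta g$ | $R_\sigma$, worst case | $R_\sigma$, arcsine | $a$ |
|---|---|---|---|
| 0.10 | 0.90 | 0.430 | 0.582 |
| 0.25 | 0.75 | 0.183 | 0.145 |
| 0.50 | 0.50 | 0.075 | 0.039 |
| 0.75 | 0.25 | 0.029 | 0.018 |

These are limiting values, not measurements. The construction of Section 2 has lower-order costs, including a term of $O(\log\ell)$ bits per entry, which matter when $\ell$ is moderate. The analysis also leaves open the case of a tolerance that decreases with $\eta$, and the exact storage when the $p$ small eigenvalues are known to have different orders of magnitude.
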